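# A sharp complexity threshold for Lévy swarm moves in bound constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the cost of reaching a prescribed point of an $n$-dimensional box when each new point is either drawn uniformly or produced by a coordinatewise two-parent move. The Lévy move of the artificial fish two swarm algorithm is the main example. Population size and selection are arbitrary, and may depend on the target. For symmetric unimodal steps with a bounded positive density and a finite moment of some positive order, the cost is decided by the sign of one logarithmic moment $\lambda$. If $\lambda\le0$, polynomially many points suffice. If $\lambda>0$, reaching a small fixed neighborhood of a point away from the faces takes $\exp(\Theta(\sqrt n))$ points when the bounds are enforced by projection or reflection, and $\exp(\Theta(n))$ when they are not enforced. For the Lévy move with its published scale and mixing probability, the sign changes at a unique index $\alpha^*\in(1/2,1)$, numerically about $0.69$. The published index $1/2$ is on the slow side. A further theorem shows that, with greedy selection and no bound handling, no step distribution with a density lets a swarm of fixed size minimize the sphere function in subexponential time.

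**Keywords:** global optimization; artificial fish swarm; bare-bones swarm; Lévy distribution; complexity

## 1. Introduction

This article asks whether a swarm that takes its step sizes from the distances between its own points can solve

$$\min_{x\in\Omega}\phi(x),\qquad \Omega=[0,1]^n, \tag{1}$$

with a number of trial points polynomial in $n$. Any box reduces to this one by rescaling the coordinates.

Problem (1) is the subproblem of the shifted hyperbolic augmented Lagrangian algorithm of Rocha, Costa, and Fernandes (2016). Their convergence theorems assume that each subproblem is solved globally to a given tolerance. The solver they propose contains a 'master swarm'. It samples each coordinate around either the current point or the best point, with a Lévy step of index $\alpha=1/2$ scaled by half the distance between the two. They leave large-dimensional problems to future work.

Such moves descend from the bare-bones swarm of Kennedy (2003) and the Lévy mutations of Lee and Yao (2004); see also Richer and Blackwell (2006). The value of heavy tails in high dimension was questioned by Hansen et al. (2006). Step scales are commonly assessed through the population variance (Beyer and Deb 2001), and Blackwell (2012) studied bare-bones swarms tuned to the edge of collapse. Logarithmic moments and Lyapunov exponents appear as stability criteria in Sun et al. (2012) and Herrmann, Erskine, and Joyce (2015). Raß, Schmitt, and Wanka (2015) explained particle swarm stagnation by the unequal decay of different coordinates. These studies do not bound the cost of a move under arbitrary selection.

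General lower bounds for comparison-based methods are linear in $n$ (Teytaud and Gelly 2006), and an evolution strategy attains that order on the sphere (Jägersküpper 2007). Exponential bounds that hold on every landscape with a unique optimum are known for discrete operators with a fixed mutation rate. A recent example for a swarm is due to Yeh (2026). The difficulty here is that the swarm creates its own step sizes, which selection can make arbitrarily small in any one coordinate.

The present study gives matching upper and lower bounds for the two-parent move (Corollary 3.4). The lower bounds hold for every objective function, population size and selection rule. They therefore also hold for every penalty function and multiplier update. They do not cover hybrids that create points by other means, such as the 'training swarm' and the Nelder–Mead search of Rocha, Costa, and Fernandes (2016). The upper bounds use a known target and non-greedy selection. Theorem 4.2 treats greedy selection on the sphere.

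Restricting the operator while leaving selection free follows Lehre and Witt (2012). The proofs adapt negative drift and family tree arguments (Lehre 2010; Witt 2006). The new ingredients are an inequality for logarithmic distances and a random walk through pairs of ancestors.

Section 2 defines the move, derives its properties and locates the critical Lévy index. Section 3 proves the complexity bounds, Section 4 analyzes greedy selection, and Section 5 concludes.

## 2. The two-parent move

Given parents $x$ and $b$, the move forms

$$r_i=b_i+(x_i-b_i)Y_i,\qquad i=1,\dots,n. \tag{2}$$

The multipliers $Y_i$ are independent copies of $Y=B+W$. Here $B$ equals $1$ with probability $p$ and $0$ otherwise, and $W$ is independent of $B$. Exchanging the parents replaces $p$ by $1-p$, so $p\le1/2$ is assumed.

**Assumption A 2.1** The density of $W$ is even, bounded, positive and nonincreasing on $[0,\infty)$. Moreover, $E|W|^{\nu}<\infty$ for some $\nu>0$.

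The master swarm corresponds to $p=1/2$ and $W=L_{1/2}/2$, where $L_\alpha$ has characteristic function $e^{-|t|^\alpha}$. All symmetric stable laws, including the Gaussian, satisfy the assumption at every scale.

The *child* of $x$ and $b$ is obtained from (2) in one of three ways:

- without repair, its coordinates are $r_i$;
- with projection, they are $\min\{1,\max\{0,r_i\}\}$;
- with reflection, they are $\operatorname{dist}(r_i,2\mathbb Z)$.

In the last two cases, coordinate $i$ is called *repaired* if $r_i\notin[0,1]$.

The decisive quantity is

$$\lambda=E\log|Y|. \tag{3}$$

Throughout, $c$ and $C$ denote positive constants that may depend on the law of $Y$, but not on $n$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Properties of the move

Let $u,v,w$ be real numbers, not all equal, and let $\Delta$ be the diameter of $\{u,v,w\}$. They represent one coordinate of the two parents and of a third point. Define

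$$\xi=\log\frac{\Delta}{|v+(u-v)Y-w|}. \tag{4}$$

**LEMMA 2.2** *Under Assumption A 2.1, the following properties hold.*

**P1:** *$E\log|1-Y|\ge\lambda$, and there is $\omega\in[0,1/2)$ such that, with $0\log0=0$,*
$$E\log|t-Y|\ge\lambda+\omega\log|t(t-1)|\qquad\text{for all }t\in\mathbb R .$$

**P2:** *If $\lambda>0$, there is $\theta\in(0,1]$ such that $Ee^{\theta(\xi-E\xi)}\le e^{\theta\lambda/8}$ for all $u,v,w$.*

**P3:** *There is $M>0$ such that, for all $u,v,w$ and with $\zeta(s,t)=\min\{M,\log(\Delta/|s-t|)\}$,*
$$E\xi+\lambda\le\omega\,\zeta(u,w)+\omega\,\zeta(v,w)+(1-2\omega)\,\zeta(u,v).$$

**P4:** *Let $w\in[\delta/2,1-\delta/2]$ and $0<\rho\le\delta/4$. With projection or reflection, the probability that a given coordinate of a child is repaired and lands within $\rho$ of $w$ is at most $8\rho/\delta$.*

*Proof* **P1.** By Khinchine's representation of unimodal laws (Feller 1971), $W=AU$, where $U$ is uniform on $[-1,1]$ and $A>0$ is independent of $U$. Fix $A=a$, and put
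$$h_a(t)=E\log|t+aU|,\qquad v_a=\min\{1,a^{-2}\}.$$
The function $h_a$ is even. For $t>0$ with $t\ne a$,
$$h_a'(t)=a^{-1}\operatorname{artanh}\min\{t/a,a/t\},\qquad\text{so}\qquad th_a'(t)\ge\min\{t^2/a^2,1\}.$$
Thus $h_a$ increases on $[0,\infty)$, and
$$h_a(t)\ge h_a(1)+v_a\log t\qquad(t\ge1). \tag{5}$$

Next, it is shown that
$$h_a(1)-h_a(1/2)\le v_a\log4. \tag{6}$$
For $a\ge1$, convexity of $\operatorname{artanh}$ bounds the left side by $a^{-2}\int_0^1\operatorname{artanh}t\,dt=v_a\log2$.

For $a<1$, Jensen's inequality gives $h_a(1)\le0$, and $h_a(1/2)=h_{2a}(1)-\log2$. It therefore suffices to show $h_s(1)\ge-\log2$ for all $s>0$. If $s\le1$, then
$$h_s(1)=\tfrac12E\log(1-s^2U^2)\ge h_1(1)=\log2-1.$$
If $s>1$, then
$$h_s(1)=\frac{(s+1)\log(s+1)+(s-1)\log(s-1)}{2s}-1\ge\log2-\frac1{2e}-1.$$
Both bounds exceed $-\log2$, which proves (6).

Let $s_1\le s_2$ be the numbers $|t|$ and $|t-1|$ in increasing order, and let $\lambda_a=(1-p)h_a(0)+ph_a(1)$. Since $p\le1/2$,
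$$E[\log|t-Y|\mid A=a]\ge(1-p)h_a(s_1)+ph_a(s_2).$$
If $t\notin(0,1)$, then $s_2\ge1$, and by (5) the right side is at least
$$\lambda_a+(1-p)v_a\log^+s_1+pv_a\log s_2 .$$
If $t\in(0,1)$, then $s_2\ge1/2$ and $s_1s_2\le1/4$, and by (6) it is at least $\lambda_a-pv_a\log4$. In both cases it is at least $\lambda_a+pv_a\log(s_1s_2)$. At $t=1$ it is at least $\lambda_a$. Averaging over $A$ proves P1 with $\omega=pEv_A$, which is less than $1/2$ because $A$ is unbounded.

**P2.** The denominator in (4) is at most $\Delta(1+|W|)$. Let $0<s\le1/3$, and consider the probability that it is at most $s\Delta$.

If $|u-v|\ge\Delta/3$, this probability is at most $Cs$, because $Y$ has a bounded density. Otherwise $w$ is at distance at least $2\Delta/3$ from both $u$ and $v$. A symmetric unimodal density is at most $3/(2\Delta)$ at distance $\Delta/3$ or more from its mode, so the probability is at most $3s$.

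Hence $|\xi|$ has an exponential moment that is bounded uniformly in $u,v,w$. It follows that $Ee^{\theta(\xi-E\xi)}\le e^{C\theta^2}$ for small $\theta$, which gives P2.

**P3.** The preceding bound shows that $E\xi+\lambda\le C$. Choose $M$ so that its product with each nonzero weight among $\omega$ and $1-2\omega$ is at least $C$. If a term of nonzero weight has $\zeta=M$, then P3 holds. Otherwise $u\ne v$, and P3 is P1 at $t=(w-v)/(u-v)$.

**P4.** With projection the probability is zero. With reflection, a point of $[\delta/4,1-\delta/4]$ has one preimage in each interval $[j,j+1]$, at distance at least $\delta/4$ from its ends. The density of $r_i$ decreases away from $[0,1]$. For $j\ne0$, its value at the preimage is therefore at most $4/\delta$ times the mass of $[j,j+1]$. Summing over $j\neq0$ and integrating over $[w-\rho,w+\rho]$ gives the result. ∎

### 2.2 The critical Lévy index

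**PROPOSITION 2.3** *Let $p=1/2$ and $W=L_\alpha/2$, where $0<\alpha\le2$. There is $\alpha^*\in(1/2,1)$ such that $\lambda(\alpha)>0$ if and only if $\alpha<\alpha^*$.*

*Proof* Two standard facts are used (Zolotarev 1986). First, $E\log|L_\alpha|=\gamma(1/\alpha-1)$, where $\gamma$ is Euler's constant. Second, for $\alpha'<\alpha$, the variable $L_{\alpha'}$ has the law of $SL_\alpha$ for some independent $S>0$. Consequently,
$$E\log S=\gamma(1/\alpha'-1/\alpha)>0.$$

For the Cauchy law, $E\log|t+\sigma L_1|=\frac12\log(t^2+\sigma^2)$, which is convex and strictly increasing in $\log\sigma$. By the second fact,
$$F_\alpha(s)=E\log|B+e^sL_\alpha/2|$$
is convex and strictly increasing for every $\alpha\le1$. For $\alpha'<\alpha\le1$, Jensen's inequality gives
$$\lambda(\alpha')=EF_\alpha(\log S)\ge F_\alpha(E\log S)>\lambda(\alpha).$$
In particular, with $\sigma=e^\gamma/2>0.89$,
$$\lambda(1/2)\ge F_1(\gamma)=\tfrac14\log\bigl(\sigma^2(1+\sigma^2)\bigr)>0.$$

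For $\alpha\ge1$, one has $E\log|W|\le-\log2$. Symmetry and the same use of Jensen's inequality give
$$E\log|1+W|=\tfrac12E\log|1-W^2|\le E\log^+|W|\le E\log^+|L_1/2|\le1/\pi .$$
Hence $\lambda(\alpha)\le(1/\pi-\log2)/2<0$.

Finally, for $\alpha\in[1/2,1]$ the laws of $Y$ vary continuously and have uniformly bounded densities and moments of order $1/4$. Thus $\lambda$ is continuous on that interval, and the result follows. ∎

Numerical evaluation gives $\lambda(1/2)\approx0.37$ and $\alpha^*\approx0.69$. These values are not used in any proof.

## 3. The cost of reaching a prescribed point

A *scheme* generates points $x^1,x^2,\dots$, with one of the three repair rules fixed in advance. Each point is either *fresh*, that is, uniform in $\Omega$, or a child of two earlier points with different indices.

The choice may depend on the target $z$, on any objective function and on all earlier random numbers. Let $\mathcal F_k$ contain this information together with the choice made for $x^k$. The numbers drawn to produce $x^k$ are independent of $\mathcal F_k$. Every generated point counts toward the cost, even if it is discarded without being evaluated.

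### 3.1 A steering algorithm

Algorithm 1 corrects one coordinate of a point $b$ at a time. It places that coordinate of a probe $x$ between $b_i$ and $z_i$, while drawing the other coordinates of the probe toward $b$.

**Algorithm 1** Steering algorithm

**Require:** $z\in\Omega$, $0<\varepsilon<1$, and subsets $G_1,\dots,G_S$ of $\{1,\dots,n\}$.

1. Set $\ell=\lceil\log_2(4/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon/(2n\ell)$. Draw a fresh point $b$.
2. For $i=1,\dots,n$, repeat the following *round* while $|z_i-b_i|>\varepsilon/2$.
   - Set $t=z_i-b_i$. Draw fresh points until one, $x$, satisfies $|x_i-b_i|\ge|t|/2$.
   - For $s=1,\dots,S$:
     - Set $d=x_i-b_i$. If $|d|>2|t|$, set $I=[1/4,1/2]$. Otherwise set $I=\{y: dy/t\in[1/2,1]\}$.
     - Generate children of $(x,b)$ until $Y_i\in I$ and $|Y_k|\le1/e$ for all $k\in G_s\setminus\{i\}$. Replace $x$ by that child.
   - If $|x_k-b_k|\le\varepsilon'$ for all $k\ne i$, the round *succeeds*: set $b=x$.

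**THEOREM 3.1** *Under Assumption A 2.1, the sets $G_s$ can be chosen so that Algorithm 1 ends with $\|b-z\|_\infty\le\varepsilon$ after an expected number of points that is at most*

*(a) $Cn^4\ell^2$, if $\lambda\le0$;*

*(b) $e^{C\sqrt n}\ell^2$, with projection or reflection;*

*(c) $e^{Cn}\ell^2$, in all cases.*

*Proof* All the choices below have $S\ge\ell+1$. Suppose that $b$ is within $\varepsilon/2$ of $\Omega$ in each coordinate, so that initially $\|x-b\|_\infty\le2$.

While $|d|>2|t|$, each step at least halves $|d|$ and keeps $|d|\ge|t|/2$. After at most $\ell$ such steps, every further step gives $d/t\in[1/2,1]$. Coordinate $i$ is never repaired. A successful round therefore at least halves $|z_i-b_i|$.

There are thus at most $n\ell$ successful rounds. Their side effects on any coordinate total at most $\varepsilon/2$. This justifies the supposition on $b$ and gives the final accuracy.

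A fresh point meets its condition with probability at least $1/3$. The interval $I$ lies in $[-2,2]$ and has length at least $1/4$, and the density of $Y$ is bounded below there. Step $s$ therefore costs at most $C^{1+|G_s|}$ points in expectation.

For $k\ne i$, a step multiplies $|x_k-b_k|$ by at most $|Y_k|$. If $k\notin G_s$, the multiplier is an independent copy of $Y$, and $\log|Y|$ has finite variance. It remains to make each round succeed with probability at least $1/2$.

(a) Let $G_s$ run $T$ times through the singletons, where $T=\lceil C(n^2+\ell)\rceil$. The final value of $\log|x_k-b_k|$ is at most $\log2-T$ plus a sum of $T(n-1)$ independent copies of $\log|Y|$. Since $\lambda\le0$, Chebyshev's inequality shows that this sum exceeds $T/2$ with probability at most $1/(2n)$ when $C$ is large. Also, $\log2-T/2\le\log\varepsilon'$. The total expected cost is $O(n\ell\cdot nT)$.

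(b) Partition the coordinates into $g\le\lceil\sqrt n\rceil$ groups, each of size at most $\lceil\sqrt n\rceil$. Fix an integer $K\ge\max\{2,\lambda+2\}$ and put $T=\lceil C(n+\ell)\rceil$. For $j=1,\dots,g$ in turn, use group $j$ for $T_j=K^{g-j}T$ steps.

When the phase of group $j$ begins, its coordinates satisfy $|x_k-b_k|\le1$, because both points lie in $\Omega$. When it ends, they satisfy $|x_k-b_k|\le e^{-T_j}$. The number of remaining steps is $R_j=(T_j-T)/(K-1)$, which is either zero or at least $T$.

By Chebyshev's inequality, these steps increase $\log|x_k-b_k|$ by at most $(\lambda+1)R_j\le T_j-T$, except with probability $1/(2n)$. The final distance is then at most $e^{-T}\le\varepsilon'$. There are at most $K^gT$ steps, each of expected cost $e^{O(\sqrt n)}$.

(c) Take $G_s=\{1,\dots,n\}$ for $\lceil C(n+\ell)\rceil$ steps. ∎

### 3.2 Lower bound without repair

The target is treated as an additional point $x^0=z$, which is never a parent. Suppose that $x^k$ is a child of $x^a$ and $x^b$, and let $0\le l<k$. Define $\Delta_i(k,l)$ and $\xi_i(k,l)$ by (4), with $(u,v,w)=(x^a_i,x^b_i,x^l_i)$, and put
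$$\eta_i(k,l)=\xi_i(k,l)-E[\xi_i(k,l)\mid\mathcal F_k].$$
Set $\eta_i(k,l)=0$ if $x^k$ is fresh or $\Delta_i(k,l)=0$. Given $\mathcal F_k$, these variables are independent across coordinates.

Almost surely, two points with different indices share a coordinate value only if that value is $0$ or $1$. Without repair they share none. This follows by induction, since parents that differ in a coordinate give a value $r_i$ with a density.

**THEOREM 3.2** *Let Assumption A 2.1 hold, with $\lambda>0$. There is $c>0$ such that the following holds for all large $n$, every $z\in\mathbb R^n$ and every scheme without repair. With probability at least $1-e^{-cn}$,*
$$\|x^k-z\|\ge e^{-3}\sqrt n\qquad\text{for all }1\le k\le e^{cn}.$$

*Proof* Put $\Phi(k,l)=\frac1n\sum_i\log|x^k_i-x^l_i|$ and $\bar\eta(k,l)=\frac1n\sum_i\eta_i(k,l)$.

If $x^k$ is fresh, then $E[\,|x^k_i-x^l_i|^{-1/2}\mid\mathcal F_k]\le2\sqrt2$. Hence $\Phi(k,l)<-3$ has probability at most $(2\sqrt2e^{-3/2})^n<0.64^n$.

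If $x^k$ is a child of $x^a$ and $x^b$, and $l\notin\{a,b\}$, then P3 gives
$$\Phi(k,l)\ge\omega\Phi(a,l)+\omega\Phi(b,l)+(1-2\omega)\Phi(a,b)+\lambda-\bar\eta(k,l).$$
If $l\in\{a,b\}$, then (3) and P1 give $\Phi(k,l)\ge\Phi(a,b)+\lambda-\bar\eta(k,l)$. By P2, the event $\bar\eta(k,l)>\lambda$ has probability at most $e^{-7\theta\lambda n/8}$.

For small $c$, a union bound excludes all these events for $l<k\le e^{cn}$. Induction on $k$ then gives $\Phi(k,l)\ge-3$ for all such pairs. Taking $l=0$ and applying the arithmetic–geometric mean inequality completes the proof. ∎

### 3.3 Lower bound with projection or reflection

The preceding argument fails in a box, where distances cannot exceed one. Theorem 3.1(b) exploits this by driving a few distances very far down and letting them recover while other coordinates are treated. The next proof limits such behavior. With $e^L$ points, only $O(L)$ coordinates can be controlled on each dyadic time scale, apart from a small fraction that behave well by chance. There are only $O(L)$ such scales.

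**THEOREM 3.3** *Let Assumption A 2.1 hold, with $\lambda>0$, and let $0<\delta\le1/2$. There are $\varepsilon,c>0$ such that the following holds for all large $n$, every $z\in[\delta,1-\delta]^n$ and every scheme with projection or reflection. With probability at least $1-e^{-c\sqrt n}$, each of the first $e^{c\sqrt n}$ points differs from $z$ by more than $\varepsilon$ in at least half of its coordinates.*

*Proof* Let $L=c\sqrt n\ge1$ and $N=\lfloor e^L\rfloor$. Let $H$ be a large constant, with $e^{-H}\le\delta/4$.

*Step 1: every trail has few exceptional coordinates.* A *trail* is a finite sequence of pairs $(k_s,l_s)$ with $0\le l_s<k_s\le N$ and $k_1>k_2>\cdots$. Coordinate $i$ is *exceptional at position $s$* if either of the following holds:

- **(I)** $\sum_{q\le s}\eta_i(k_q,l_q)>H+\lambda s/4$;
- **(II)** $x_i^{k_s}$ is fresh or repaired, $x_i^{l_s}\in[\delta/2,1-\delta/2]$, and $|x_i^{k_s}-x_i^{l_s}|\le e^{-H-\lambda s/2}$.

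Fix a trail and put $\kappa=\theta\lambda/8$. By P2 and Markov's inequality, (I) has probability at most $e^{-\theta H-\kappa s}$. By P4, whose bound also holds for a fresh coordinate, (II) has probability at most $(8/\delta)e^{-H-\lambda s/2}$.

These bounds multiply across coordinates, for any assignment of positions and types. To see this, bound each indicator of (I) by its exponential majorant. Then condition successively on $\mathcal F_{k_1},\mathcal F_{k_2},\dots$. At each stage, the factors being integrated belong to different coordinates and are conditionally independent.

Now sum over both types and all positions in $[2^j,2^{j+1})$. The probability that $K$ given coordinates are all exceptional in this range is at most $\pi_j^K$, where
$$\pi_j=\beta^2e^{-\kappa2^j},\qquad \beta^2=\frac{(1+8/\delta)e^{-\theta H}}{1-e^{-\kappa}} .$$
Take $H$ so large that $\beta\le1$ and $e\sum_{j\ge0}\sqrt{\pi_j}\le1/16$. Put
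$$K_j=\bigl\lceil en\sqrt{\pi_j}+12L/\kappa\bigr\rceil .$$

Only the first $2^{j+1}-1$ pairs of a trail matter here, and there are at most $e^{4L2^j}$ trails no longer than that. The probability that one of them has $K_j$ exceptional coordinates in the range is at most
$$e^{4L2^j}\Bigl(\frac{en\pi_j}{K_j}\Bigr)^{K_j}\le e^{4L2^j}\pi_j^{K_j/2}\le e^{-2L2^j}.$$
The sum over $j\ge0$ is at most $e^{-L}$.

A trail has length at most $N$, so it meets at most $3L$ ranges. Choose $c^2\le\kappa/576$. With probability at least $1-e^{-L}$, the number of exceptional coordinates of every trail is then at most
$$\frac n{16}+\frac{36L^2}{\kappa}\le\frac n8. \tag{7}$$

*Step 2: a random walk through ancestors.* Fix a run for which (7) holds and no two points share an interior coordinate value. Suppose that some $x^k$, $1\le k\le N$, is within $\varepsilon$ of $z$ in more than $n/2$ coordinates.

Construct a random trail from $(k_1,l_1)=(k,0)$ as follows. If $x^{k_s}$ is fresh, stop. Otherwise let $a$ and $b$ be the indices of its parents.

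- If $l_s\in\{a,b\}$, the next pair is $\{a,b\}$.
- If not, it is $\{a,l_s\}$, $\{b,l_s\}$ or $\{a,b\}$, with probabilities $\omega$, $\omega$ and $1-2\omega$.

Each pair is written with its larger index first. That index decreases strictly, so the walk stops.

For a coordinate $i$, write $\Delta_s,\xi_s,\eta_s$ for the quantities at $(k_s,l_s)$. Let $\zeta_s\in[0,M]$ be the value of $\zeta$ in P3 for the next pair, and let $\bar\zeta_s$ be its mean over that choice. Set both to zero if $\Delta_s=0$ or the walk has stopped. Whenever $\Delta_s>0$, P3 gives
$$\xi_s-\eta_s+\lambda\le\bar\zeta_s. \tag{8}$$
When $l_s\in\{a,b\}$, this follows instead from (3) and P1.

By the Azuma–Hoeffding inequality, the probability that
$$\sum_{q\le s}(\bar\zeta_q-\zeta_q)\le H+\lambda s/4\qquad\text{for all }s \tag{9}$$
fails is at most $\sum_{s\ge1}\exp\bigl(-2(H+\lambda s/4)^2/(sM^2)\bigr)$. For large $H$, this is at most $1/8$. Hence some realization of the walk violates (9) in at most $n/8$ coordinates.

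Fix that realization. By (7), there is a coordinate $i$ that satisfies $|x^k_i-z_i|\le\varepsilon$, satisfies (9), and is never exceptional.

*Step 3: the walk cannot stop.* Choose $\varepsilon$ so that
$$\varepsilon e^{3H+\lambda/2}\le1,\qquad \varepsilon\Bigl(1+e^{2H+M}\sum_{s\ge1}e^{-\lambda s/2}\Bigr)\le\delta/2. \tag{10}$$
If $\Delta_1,\dots,\Delta_s>0$, then (8), (9) and the absence of (I) give
$$\sum_{q\le s}(\xi_q-\zeta_q)\le2H-\lambda s/2. \tag{11}$$

Put $d_s=|x_i^{k_s}-x_i^{l_s}|$. It is shown by induction that both values in pair $s$ lie within $\delta/2$ of $z_i$, and that
$$d_s\le\varepsilon\exp\sum_{q<s}(\xi_q-\zeta_q). \tag{12}$$
Both claims hold for $s=1$.

Suppose that they hold up to $s$. The two values are interior, so $d_s>0$. By (10)–(12), $d_s\le e^{-H-\lambda s/2}$. Since (II) does not occur, $x_i^{k_s}$ is neither fresh nor repaired.

The walk therefore continues, and (4) gives $\Delta_s=d_se^{\xi_s}>0$. By the definition of $\zeta_s$, one has $d_{s+1}\le\Delta_se^{-\zeta_s}$, which is (12) for $s+1$. Moreover, (11) gives
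$$\Delta_s\le\varepsilon e^{2H+M-\lambda s/2}.$$
Both values in the next pair are within $\Delta_s$ of $x_i^{l_s}$. Their distance from $z_i$ is thus at most $\varepsilon+\sum_{q\le s}\Delta_q\le\delta/2$.

The induction shows that the walk never stops, which is a contradiction. ∎

Theorems 3.1–3.3 and Proposition 2.3 give the classification.

**COROLLARY 3.4** *Let Assumption A 2.1 hold. Fix $0<\delta\le1/2$ and a sufficiently small $\varepsilon>0$, and let $z\in[\delta,1-\delta]^n$. The least expected number of points with which a scheme reaches $\|x-z\|_\infty\le\varepsilon$ grows as follows.*

| | Projection or reflection | No repair |
|---|---|---|
| $\lambda\le0$ | $O(n^4)$ | $O(n^4)$ |
| $\lambda>0$ | $\exp(\Theta(\sqrt n))$ | $\exp(\Theta(n))$ |

*For $p=1/2$ and $W=L_\alpha/2$, the second row applies exactly when $\alpha<\alpha^*$. In particular, it applies when $\alpha=1/2$.*

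**Remark 1** A master swarm running alone inside an augmented Lagrangian loop is a scheme. This remains true with restarts, archives, and any changes of the penalty parameters or multipliers. Its published move therefore needs $\exp(\Omega(\sqrt n))$ trial points on every problem whose acceptable solutions lie in the neighborhood of Corollary 3.4.

## 4. Greedy selection on the sphere

Algorithm 1 keeps probes regardless of their objective values. This section asks whether some step distribution gives polynomial cost under the usual greedy selection.

Here $Y$ is any random variable with a density, and Assumption A 2.1 is not required. A swarm of $m\ge2$ independent uniform points of $\Omega$ minimizes $\phi(x)=\|x-z\|^2$, where $z\in\Omega$. In each iteration, every point $x$ generates one child by (2), without repair, where $b$ is the best point at the start of the iteration. The child replaces $x$ if it is not worse. The best point is its own child.

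The analysis rests on the identity
$$\bigl(v+(u-v)Y-w\bigr)^2=Y(u-w)^2+(1-Y)(v-w)^2+Y(Y-1)(u-v)^2. \tag{13}$$
A bound on the acceptance probability is needed first. The normalization in its proof follows Klass (1980).

**LEMMA 4.1** *Let $Y$ have a density and a finite variance. There is $c_0>0$ such that every finite sum $X$ of independent terms*
$$X_i=a_i(Y_i-EY)+a_i'(Y_i^2-EY^2),\qquad a_i\in\mathbb R,\quad a_i'\ge0,$$
*satisfies $P(X\le0)\ge c_0$.*

*Proof* Unless all terms vanish, rescale them so that $\sum_iE\min\{X_i^2,|X_i|\}=1$. Put
$$Q=\Bigl(\sum_iX_i^2\Bigr)^{1/2},\qquad V=\sum_i\min\{X_i^2,1\}.$$
Then $EV\le1$ and $EV^2\le2$.

If $EV\ge1/4$, the Paley–Zygmund inequality gives $EQ\ge c$. Otherwise $\sum_iP(|X_i|>1)\le1/4$ and $\sum_iE[|X_i|;|X_i|>1]\ge3/4$. The events on which exactly one $|X_i|$ exceeds $1$ then give $EQ\ge9/16$.

Since $Y$ has a density, $E|X_i|$ is a norm of $(a_i,a_i')$. Because $a_i'\ge0$, the negative parts satisfy
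$$\|X_i^-\|_{L^2}\le C(|a_i|+a_i')\le CE|X_i|.$$
Also, $\sum_i(E|X_i|)^2\le(EQ)^2$. The variable $X'=\sum_i\min\{X_i,1\}\le X$ therefore has $|EX'|\le1$ and variance at most $1+C(EQ)^2$. Hence $\|X^-\|_{L^2}\le CEQ$.

The Marcinkiewicz–Zygmund inequality gives $EX^-=E|X|/2\ge cEQ$. The Cauchy–Schwarz inequality now yields $P(X<0)\ge c_0$. ∎

**THEOREM 4.2** *Let $Y$ have a density. The greedy swarm defined above satisfies the following, with constants depending only on the law of $Y$.*

*(a) Suppose that $0<E[Y(Y-1)]\le\infty$, that $n$ is large, and that $m\le e^{cn}$. With probability at least $1-e^{-cn}$, no point moves during the first $e^{cn}$ iterations, and the best value remains at least $n/24$.*

*(b) Suppose that $E[Y(Y-1)]\le0$ and $n\ge m^{2C}$. With probability at least $1-\exp(-n/m^C)$, the best value remains at least $n/(2048m^2)$ during the first $\exp(n/m^C)$ iterations.*

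*Proof* (a) Let $u$ and $v$ be independent and uniform on $[0,1]$, and let $r=v+(u-v)Y$. By (13),
$$E(r-w)^2-E(u-w)^2=E[Y(Y-1)]/6>0.$$
By monotone convergence and compactness, there are $D,c'>0$ such that
$$E\min\{(r-w)^2,D\}-E(u-w)^2\ge c'\qquad\text{for all }w\in[0,1].$$
Hoeffding's inequality shows that a child of two given initial points is acceptable with exponentially small probability. Until the first move, all trials are of this kind. A union bound over ordered pairs and iterations proves the first claim. The second follows from $E(u-w)^2\ge1/12$ and Hoeffding's inequality.

(b) Here $Y$ has finite variance and $\mu=EY\in(0,1)$.

*Acceptance.* By (13), the expected change of $\phi$ from a point $x$ to its child is
$$(\mu-1)\bigl(\phi(x)-\phi(b)\bigr)+E[Y(Y-1)]\,\|x-b\|^2\le0.$$
By Lemma 4.1, each trial is accepted with conditional probability at least $c_0$.

Divide time into epochs of $T=O(\log m)$ iterations, where $m(1-c_0)^T\le1/2$. An epoch is *full* if every point has an accepted trial in it. This has conditional probability at least $1/2$. Put $t_0=\lfloor n/(256m)\rfloor$. Except with probability $O(e^{-t_0/(16T)})$,

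$$\text{at least a quarter of the first }\lfloor t/T\rfloor\text{ epochs are full, for every }t\ge t_0. \tag{14}$$

*Schedules.* A *schedule* lists the index $j^*(t)$ of the best point and the set $A(t)$ of indices whose trials are accepted. Both $j^*(t)$ and $j^*(t+1)$ belong to $A(t)$. There are at most $e^{2m(t+1)}$ schedules of $t$ iterations.

For a fixed schedule, consider the process that follows it using the given initial points and multipliers. The coordinates of this process are independent. The actual run coincides with the process for its own schedule, so union bounds over schedules are valid.

*Contraction for a fixed schedule.* Let $Q_t(j,k)$ be the mean squared difference between points $j$ and $k$ in one coordinate. Applying (13) to each accepted point gives, for $j\ne k$,
$$Q_{t+1}(j,k)\le EQ_t(j',k').$$
Here $j'$ and $k'$ are independent backward steps. An index in $A(t)$ jumps to $j^*(t)$ with probability $1-\mu$, and otherwise an index stays where it is. Since $Q_0\le1$ and $Q_t(j,j)=0$, the value $Q_t(j,k)$ is at most the probability that two such backward walks never meet. This is the coalescing walk argument for the voter model (Holley and Liggett 1975).

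In a full epoch, both walks take every available jump with probability at least $(1-\mu)^{2T}$. Each then reaches the best index and follows it back to the start of the epoch, so they meet. For schedules satisfying (14),
$$Q_t(j,k)\le e^{-4\rho t}\quad(t\ge t_0),\qquad \rho=\frac{(1-\mu)^{2T}}{32T}\ge m^{-C_1}. \tag{15}$$
For large $C$, the condition $n\ge m^{2C}$ implies that $n$ is large and that $\rho t_0\ge\sqrt n$.

*Few coordinates move after time $t_0$.* Call coordinate $i$ *active* in $[\tau,2\tau)$ if $|b_i(t+1)-b_i(t)|>e^{-\rho t}$ for some $t$ in that range. The previous best point does not move, so this increment is a difference between two points at time $t+1$. By (15), for a fixed schedule and $\tau\ge t_0$, the probability of being active is at most
$$\tau e^{-2\rho\tau}\le e^{-\rho\tau}/n.$$

Let $K=\lceil7m/\rho\rceil$. The probability that some schedule satisfying (14) has $K$ active coordinates in this range is at most $e^{6m\tau-K\rho\tau}\le e^{-m\tau}$. Apply this bound to $\tau=2^jt_0$ for $0\le j<J=\lfloor n/(4K)\rfloor$. Outside these events, at most $n/4$ coordinates are active between times $t_0$ and $2^Jt_0$. During that period, each remaining coordinate moves by at most
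$$\sum_{t\ge t_0}e^{-\rho t}\le\varepsilon,\qquad \varepsilon=\frac1{32m}.$$

*Few coordinates are correct at time $t_0$.* For a fixed schedule, $b_i(t_0)$ is a combination of $m$ independent uniform numbers. Its coefficients are independent of those numbers and sum to one. One coefficient has absolute value at least $1/m$, so $b_i(t_0)$ has density at most $m$. Hence
$$P\bigl(|b_i(t_0)-z_i|\le2\varepsilon\bigr)\le1/8.$$
By Hoeffding's inequality, this occurs in $n/4$ or more coordinates with probability at most $e^{-n/32}$. There are at most $e^{n/64}$ schedules of $t_0$ iterations.

Outside the listed events, at least $n/2$ coordinates satisfy $|b_i(2^Jt_0)-z_i|\ge\varepsilon$. The best value is nonincreasing, so it is at least $n\varepsilon^2/2$ up to that time. For large $C$, one has $2^Jt_0\ge\exp(n/m^C)$, and the exceptional probabilities sum to at most $\exp(-n/m^C)$. ∎

Case (a) contains Kennedy's Gaussian swarm, for which $E[Y(Y-1)]=3/4$. It also contains every move of Section 2, for which $E[Y(Y-1)]=EW^2$. Case (b) contains every other law with a density, including the variance-preserving ones. For a fixed swarm size, no choice of such a law, independent of $n$, avoids exponential cost on the sphere in this setting.

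## 5. Conclusions

Under Assumption A 2.1, the sign of $\lambda=E\log|Y|$ decides whether the two-parent move can approach an interior point at polynomial cost. When $\lambda>0$, projection or reflection lowers the optimal cost from $\exp(\Theta(n))$ to $\exp(\Theta(\sqrt n))$. No population size, selection rule or penalty function improves that order. The published master swarm move lies in this regime, so a polynomial guarantee for the two swarm algorithm would have to rely on its other moves.

The results are asymptotic in $n$ and do not conflict with good performance in small dimension. They concern step laws that do not change with $n$. Two questions remain open: the exact constant in the exponent $\sqrt n$, and whether superpolynomial cost persists in Theorem 4.2(b) for every polynomial swarm size.
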